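# Length-Generalizing Transformers Provably Decompile to Short RASP Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers that length-generalize can often be pruned to RASP programs of a few lines. We prove that, on every task whose finite or infinite state graph is strongly connected, decompilability follows from generalization itself. Take a causal transformer of any depth and width, with real weights, intact layer norm, finite-precision queries, keys and values, and no positional encoding. Suppose its accuracy tends to one along a single typical input. Then freezing a subspace of its attention sums leaves a D-RASP program that is correct on every input of every length. The program has at most $2r+4$ lines, where $r$ depends only on the task: it is 1 for Binary Majority and Dyck-1, and less than the number of states for finite-state tasks. On almost every window of the input, the unpruned network has exactly the activations of such a program. The proof rests on a structure theorem that holds for every input stream and allows position embeddings: in the long run, a transformer uses its attention sums only through conserved counts.

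## 1 Introduction

The RASP languages describe transformer computations as programs (Weiss et al., 2021; Yang & Chiang, 2024). The RASP conjecture holds that transformers length-generalize on tasks that have short programs (Zhou et al., 2024; Huang et al., 2025). The theory around this conjecture concerns input–output behavior. It says which tasks have a program, most recently among all regular languages (Yang et al., 2026). It does not say what is inside a model that solves such a task.

Huang et al. (2026) studied that question experimentally. They rewrite a trained transformer as an exponentially long program in the dialect D-RASP and then prune it. For length-generalizing models the result is usually short: in one case, 16,201,616 lines shrink to three. Nothing so far guarantees this outcome. A large network has room for much computation unrelated to the task, and its answers might depend on that computation in ways that no ablation removes. Their translation also assumes that layer norm can be linearized.

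We prove a guarantee. On a recurrent task, **every length-generalizing transformer in the class above can be pruned to an exactly correct program whose activations depend only on the task state and the current token** (Theorem 3.2). Its size is bounded by an invariant of the task. No weights are retrained, and nothing is assumed about training, margins or the linearity of layer norm. The main step is a structure theorem for transformers on arbitrary input streams (Theorem 3.1).

Two further results relax the idealizations. For a fixed finite-state task and depth, correctness up to a polynomial length suffices (Theorem 4.2). For smooth transformers without any rounding, a margin of order $1/n$ forces a program with one aggregation, in which all layer norms and MLPs are linearized (Theorem 4.3).

**Organization.** Section 2 defines the setting. Section 3 gives the two steps of the decompilation, and Section 4 gives consequences and variants. Sections 5–7 discuss related work and scope. All proofs are in the appendix.

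## 2 Transformers, Ablations and Tasks

**D-RASP.** We need only a small part of the language. The variable `token` is the one-hot current token. The operation `aggregate(s=[], v=u)` averages `u` over all positions up to the current one, and `element_wise_op` applies an arbitrary function at each position. The operations `project` and `softmax` produce the output.

**Assumption 2.1.** $T$ is a causal softmax transformer with $L$ layers and real weights. Its queries, keys and values are rounded to a finite set, its predictions lie in a finite set, and sums over positions are exact. Its position-wise maps are definable in an o-minimal expansion of the real field.

The last condition holds for every map built from arithmetic, comparisons, roots, $\exp$ and $\operatorname{erf}$ (Speissegger, 1999). This includes ReLU, GELU and layer norm with any $\epsilon\ge0$. Attention outputs and the residual stream need not be rounded, so the rounded semantics of Huang et al. (2026) is a special case.

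**Attention sums.** For each head and each possible query $\mathbf q$, position $j$ contributes $e^{\mathbf q^\top\mathbf k_j}(\mathbf v_j,1)$ to the numerator and denominator of attention. Concatenate these contributions in order of layer to obtain the *summand* $g_j\in\mathbb R^D$. Let $s_n=s_0+g_1+\dots+g_n$, where $s_0$ comes from BOS or any fixed prompt.

The *activations* $a_n$ at position $n$ are its queries, keys, values and prediction. Other finite-valued definable quantities, such as ReLU gates or a rounded residual stream, may be included. On input $x_1x_2\dots$ over a finite alphabet $\Sigma$,

$$a_n=R(s_{n-1})(x_n),\qquad g_n=g(a_n).\tag{1}$$

The *response* $R(s)$ lists the activations that each possible next token would produce. Setting ratios with zero denominator to $0$ makes $R$ a definable, finite-valued function on $\mathbb R^D$. The queries, keys and values of layer $\ell$ depend only on coordinates of $s$ from layers below $\ell$.

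**Ablations.** Let $Z\subseteq\mathbb R^D$ be a subspace. Choose a basis whose vectors have distinct first nonzero coordinates, called pivots. Let $\Pi_Z$ subtract from a vector the unique element of $Z$ that clears its pivot coordinates. This is a projection with kernel $Z$. It is *triangular*: output coordinate $j$ depends only on input coordinates up to $j$.

For such a projection $\Pi$ and a constant $c\in\mathbb R^D$, the *ablation* $T[\Pi,c]$ replaces (1) by

$$a_n=R\big(c+\Pi(g_1+\dots+g_{n-1})\big)(x_n).$$

Each pivot sum becomes a constant. Every other sum is kept, up to a constant and a linear correction by earlier sums. All weights stay as they are.

**Tasks.** A *task* $\mathcal A$ is a deterministic automaton with a finite or countable state set $Q$, an initial state $\iota$, partial transitions, and a partial target function $\mathrm{tgt}(q,\sigma)$. A string is *readable* if it labels a path from $\iota$. A model is *right after* a string $w$ leading to $q$ if it predicts $\mathrm{tgt}(q,\sigma)$ on $w\sigma$ whenever that target is defined. It *solves* $\mathcal A$ if it is right after every readable string.

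The task is *recurrent* if its transition graph is strongly connected and has an edge. Next-symbol prediction for Dyck-1, with bounded or unbounded depth, is recurrent. So is Most Frequent, where the state is the letter histogram modulo $(1,\dots,1)$ and the answer is requested by SEP.

An infinite readable string is *typical* if its block frequencies of transitions converge to those of a stationary, positive recurrent Markov chain that uses every transition. Almost every sample from such a chain is typical. We say that $T$ *length-generalizes along* a typical string if it is right after all but $o(N)$ of the first $N$ prefixes. This is weaker than solving the task.

A *pruning* of $T$ is a sequence of ablations $T[\Pi,c_k]$ with a common $\Pi$, whose activations on each $w\sigma$ with $w$ readable are eventually independent of $k$. We identify it with this limit, which lets a frozen sum lie infinitely far from a threshold.

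**Definition 2.2.** A *counter sequence* for $\mathcal A$ is a list of functions $\psi_1,\dots,\psi_m:Q\to\mathbb R$ such that, for each $i$:

1. along a transition $q\xrightarrow{\sigma}q'$, the change $\psi_i(q')-\psi_i(q)$ is a function of $\sigma$ and $\psi_1(q),\dots,\psi_{i-1}(q)$;
2. $\psi_i$ itself is not a function of $\psi_1,\dots,\psi_{i-1}$.

The *rank* $\mathrm{rk}(\mathcal A)$ is the supremum of the lengths of counter sequences.

## 3 Decompilation Method

We first identify the sums that a transformer can use on long inputs. We then show that, on a recurrent task, these sums are functions of the state.

### 3.1 Step 1: From Transformers to Conserved Counts

Run $T$ on any infinite string and record $(x_n,r_n)$, where $r_n=R(s_n)$. In this step, $x_n$ may be any finite-valued local input. It may include a finite-precision position embedding, or the keys and values of a bounded number of preceding positions, as read by a `k==q-1` head.

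A *regime* of the run is a stationary ergodic process $(x_n,r_n)_{n\in\mathbb Z}$ in which every finite block of positive probability occurs in the run. Every limit point of the run's block frequencies is a mixture of regimes. Indeed, such a limit is stationary and gives probability zero to the countably many absent blocks, so almost every ergodic component does too.

Within a regime, call $\lambda\in\mathbb R^D$ *conserved* if $\lambda\cdot g_n=f_n-f_{n-1}$ almost surely, where $f_n$ is a fixed measurable real function of the process shifted by $n$. The depth of a stationary bracket sequence is an example. The conserved vectors form a subspace $C$.

**Theorem 3.1 (Structure theorem).** *Let $T$ satisfy Assumption 2.1. Fix any regime of any run, and let $\Pi=\Pi_{C^\perp}$. There are a stationary process $h_n\in\mathbb R^D$ and constants $c_1,c_2,\dots$ such that almost surely, for every $n$,*

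$$h_n-h_{n-1}=\Pi g_n\qquad\text{and}\qquad r_n=R(c_k+h_n)\quad\text{for all large }k.$$

Thus all directions that are not conserved can be frozen at once, in all layers, without changing any activation.

The full proof is in Appendix B. The sums split into a stationary part $h_n$ and a walk in $C^\perp$. This walk need not have a drift, independent steps or a central limit theorem. We show that it nevertheless spends a vanishing fraction of its time near any definable hypersurface, so the network eventually cannot see it move. The stationary part can take a continuum of values. For example, on the stream $x_n=\lfloor n\alpha\rfloor-\lfloor(n-1)\alpha\rfloor$ with irrational $\alpha$, the count $\sum_j(x_j-\alpha)$ is conserved.

### 3.2 Step 2: From Conserved Counts to Short Programs

**Theorem 3.2 (Length generalization implies decompilability).** *Let $T$ satisfy Assumption 2.1 and have no positional encoding. Suppose it length-generalizes along a typical string $x$ of a recurrent task $\mathcal A$. Then $T$ has a pruning $P$ with the following properties.*

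*(a) Correctness. $P$ solves $\mathcal A$.*

*(b) No other state. There is $\varphi:Q\to\mathbb R^D$ such that $\Pi(g_1+\dots+g_n)=\varphi(q)$ whenever $P$ has read a string leading to $q$. Hence every activation of $P$ is a function of the preceding state and the current token.*

*(c) Size. All activations of $P$ are computed by the D-RASP program below, which has $2m+4$ lines for some $m\le\mathrm{rk}(\mathcal A)$. Its $m$ counters are coordinates of $\varphi$.*

*If $Q$ is finite, $P$ can be taken to be a single ablation. Moreover:*

*(d) Faithfulness. Fix $M$. For all but $o(N)$ of the positions $n\le N$ of $x$, the activations of the unpruned $T$ at positions $n+1,\dots,n+M$ equal those computed there by some pruning satisfying (a)–(c).*

```
hist  = aggregate(s=[], v=token)
inc_1 = element_wise_op(token)
avg_1 = aggregate(s=[], v=inc_1)
...
inc_m = element_wise_op(token, hist, inc_1, avg_1, ..., inc_{m-1}, avg_{m-1})
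avg_m = aggregate(s=[], v=inc_m)
out   = element_wise_op(token, hist, inc_1, avg_1, ..., inc_m, avg_m)
logits     = project(inp=out)
prediction = softmax(logits)
```

The elementwise operations reconstruct the ablated sums from the counters and apply the original position-wise maps, including layer norm.

The proof is in Appendix C. A conserved count whose steps are determined by the transitions must sum to zero around every cycle, so it is a function of the state. By Theorem 3.1, the summands of the next layer are then determined by the transitions, and the argument repeats. Every state has positive frequency, which turns correctness on average into correctness everywhere.

## 4 Results

**How short is the program?**

**Proposition 4.1.**

*(i) A finite task has rank at most $|Q|-1$. For every $|Q|\ge2$, some recurrent task solvable by a transformer requires $m=|Q|-1$ in Theorem 3.2.*

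*(ii) Binary Majority and Dyck-1, of bounded or unbounded depth, have rank 1. Most Frequent over $k$ letters has rank at most $k-1$.*

*(iii) If the state is determined by the $k$ counts of a C-RASP program, the program in Theorem 3.2 can use those counts instead, and then has $2k+4$ lines. This applies whenever a C-RASP program solves a minimal task with total transitions and targets.*

For Dyck-1, the single counter can be read from `hist`. A generalizing model of any size therefore prunes to one aggregation and one elementwise operation. This is the four-line form that Huang et al. (2026) found for $D_4$.

**Is correctness at finite lengths enough?** Here we let $g_j$ concatenate one-hot codes of each layer's queries, keys and values. The attention sums are linear in the resulting counts, so (1) still holds. Let $V\ge2$ bound the number of discontinuities of $R$ along any line.

**Theorem 4.2.** *For each finite recurrent task and depth $L$, there is $\kappa$ with the following property. If $T$ satisfies Assumption 2.1, has no positional encoding, and is right after all readable strings of length at most $V^\kappa$, then some ablation of $T$ satisfies (a)–(c).*

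*If each layer has $W$ head-output coordinates, each rounded to one of $K$ values, one can take $V=|\Sigma|(4WK)^L$, whatever the weights.*

The ablation is correct at all lengths even if the original model eventually fails. The proof is in Appendix D.

**When can layer norm be linearized?** The next result uses no rounding at all.

**Theorem 4.3.** *Let $T$ be an exact-arithmetic causal transformer without positional encoding whose position-wise maps are $C^2$, as GELU and layer norm with $\epsilon>0$ are. Suppose it solves a recurrent task, and that for some $\gamma>0$ the correct logit leads by at least $\gamma/n$ at length $n$. Then the task is solved by the logits*

$$B(x_i)+\sum_{j\le i}J(x_i,x_j),$$

*where $B$ and $J$ are limits of first-order expansions of $T$. Entries of $B$ may be $-\infty$.*

In this expansion, each layer norm and MLP is replaced by its linearization at a token-dependent point, and every path through two or more aggregations over the input disappears. For Most Frequent, predictions are made only at SEP. After division by the length, the logits are then a linear projection of `hist`. This gives the three-line form observed by Huang et al. (2026), at every depth. The proof is in Appendix E.

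## 5 Related Work

**Symbolic descriptions of transformers.** Yang et al. (2025) and Huang et al. (2026) translate transformers into programs whose size grows with the model. The closest theory is that of Yang et al. (2026), who characterize the regular languages in C-RASP by iterating bounded counts and discarding unbounded ones. Counter sequences adapt that iteration. Their theorem concerns the existence of a program for a regular language. Ours concern the activations of a given network, and cover nonlinear tests on unrounded sums, infinite-state tasks and arbitrary streams. Query-indexed attention sums also appear in Nowak et al. (2026).

**Guarantees for interpretation.** Wen et al. (2023) derive a balance condition for two-layer models of bounded Dyck languages and show that attention patterns can vary widely. Theorem 3.2 identifies a structure shared at every depth. Ablation to constants follows Li & Janson (2024) and Huang et al. (2026). The scale $1/n$ in Theorem 4.3 is the influence of one token (Hahn, 2020).

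**Long-run behavior.** Xu & Fang (2026) prove a law of large numbers for attention on ergodic inputs. Conserved counts are invisible at that scale. Passing to regimes is the correspondence principle of Furstenberg (1981). Lemma B.1 is a uniform version of classical facts about coboundaries (Schmidt, 1977). Lemma B.2 is an analogue, for stationary steps, of the o-minimal Littlewood–Offord results of Fox et al. (2023).

## 6 Discussion

Theorem 3.2 places no restriction on the size of the model or on its behavior outside the task. It therefore applies to a multi-task model after a fixed prompt. Within our setting, this answers a question of Huang et al. (2026): such a model contains a separate program for each recurrent task on which it generalizes.

The results have limits. Theorem 3.1 allows learned position embeddings, but the size bound needs them to be absent or periodic. Copying and sorting of distinct tokens are not recurrent tasks. The exponent in Theorem 4.2 is large, so it does not certify the models tested at length 150. Finally, we prove that a pruning exists, and do not show that gradient-based search finds it.

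## 7 Conclusion

On long inputs, a transformer with finite-precision queries, keys and values computes with conserved counts. On recurrent tasks, length generalization forces these counts to form an exactly correct program over the task state, and the network itself runs such programs almost everywhere.

## A FAQ

1. *Could the ablation implant a program that the model does not use?* Part (d) of Theorem 3.2 addresses this. The unmodified network produces the same activations on ordinary inputs.

2. *Why project sums, rather than only delete heads?* Deletion alone gives no bound in terms of the task. A model can compute Majority in $H$ identical heads and output an error symbol unless they agree. Replacing any of them by a constant breaks the model.

3. *Why can the program in (d) depend on the window?* A model can choose between two correct mechanisms by the sign of an irrelevant random walk. That sign is constant on most windows but never settles.

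4. *What about other tasks and periodic positions?* If a model solves a non-recurrent task, the theorem applies to each strongly connected component with an edge, using a string that reaches it as the prompt. For embeddings of period $p$, attach the position modulo $p$ to tokens and states. The reachable product automaton is recurrent and has at most $p|Q|$ states.

## B Proof of Theorem 3.1

### B.1 Walks without conserved directions

Let $\theta$ be an invertible ergodic transformation of a probability space $\Omega$. Consider a walk $z_0=0,z_1,\dots$ in $\mathbb R^k$ with steps $z_{n+1}-z_n=z_1\circ\theta^n$, where $z_1$ takes finitely many values, of norm at most $\beta$. Call the walk *free* if no $\lambda\ne0$ satisfies $\lambda\cdot z_1=f\circ\theta-f$ for a measurable $f$. Coordinate projections of a free walk are free.

A family $\mathcal Y$ of subsets of $\mathbb R^k$ is *negligible* if

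$$\mathbb E\sup_{Y\in\mathcal Y}\#\{1\le t\le N:z_t\in Y\}=o(N).$$

The supremum is measurable, since it depends on finitely many finite-valued steps. Unions of a fixed number of sets from negligible families form a negligible family. Double counting gives, for every $M$,

$$\#\{1\le t\le N:z_t\in Y\}\le M+\frac1M\sum_{n=0}^{N-1}\#\{n<t\le n+M:z_t\in Y\}.\tag{2}$$

**Lemma B.1.** *For a free walk and any $w>0$, the slabs $\{z:|\lambda\cdot z-b|\le w\}$, with $|\lambda|=1$ and $b\in\mathbb R$, form a negligible family.*

*Proof.* First fix $\lambda$. The map $\hat\theta(\omega,y)=(\theta\omega,\,y+\lambda\cdot z_1(\omega))$ preserves the product of probability and Lebesgue measure. For $F(\omega,y)=\mathbf 1[|y|\le2w]$,

$$\langle F\circ\hat\theta^n,F\rangle\ge2w\Pr(|\lambda\cdot z_n|\le2w).$$

By the mean ergodic theorem, the averages of $F\circ\hat\theta^n$ converge in $L^2$ to an invariant function $F^*$.

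Suppose $F^*\ne0$. The measure $F^*(\theta\omega,y)^2dy$ is the translate of $F^*(\omega,y)^2dy$ by $\lambda\cdot z_1(\omega)$. Its finite total mass is invariant, hence almost surely positive. Its least median defines a measurable $f$ with $f\circ\theta-f=\lambda\cdot z_1$, contradicting freeness. Therefore $\sum_{n<N}\Pr(|\lambda\cdot z_n|\le2w)=o(N)$.

Let $K_N(\lambda,w)$ be the largest number of the points $z_1,\dots,z_N$ in one slab with normal $\lambda$ and half-width $w$. Its square is at most the number of pairs $(t,t')$ with $|\lambda\cdot(z_t-z_{t'})|\le2w$. That number has expectation $o(N^2)$, so $\mathbb EK_N(\lambda,w)=o(N)$.

Now fix $\varepsilon>0$. For each $\lambda$, choose $M$ with $\mathbb EK_M(\lambda,w+1)\le\varepsilon M$. If $M\beta|\lambda'-\lambda|\le1$, a slab with normal $\lambda'$ and half-width $w$ contains at most $K_M(\lambda,w+1)\circ\theta^n$ of the points $z_{n+1},\dots,z_{n+M}$. By (2) and the ergodic theorem, $\limsup_N\sup_{\lambda'}K_N(\lambda',w)/N\le\varepsilon$ almost surely, where $\lambda'$ ranges over this neighborhood. Finitely many neighborhoods cover the sphere. Bounded convergence completes the proof. ∎

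**Lemma B.2.** *Let $(\chi_a)$ be a definable family of colorings of $\mathbb R^k$ with finitely many colors. For a free walk and any $\rho>0$, the sets*

$$\{z:\chi_a\text{ is not constant on }z+[-\rho,\rho]^k\}$$

*form a negligible family.*

*Proof.* We use two standard properties of o-minimal structures (van den Dries, 1998). The number of discontinuities of $\chi_a$ along a line is uniformly bounded, and a definable function is differentiable outside a set with empty interior.

Induct on $k$, the case $k=0$ being trivial. A coloring that is not constant on a cube is not constant on some axis-parallel segment in it. For each axis, list the discontinuities along each parallel line in increasing order, padding the list with zeros. This gives boundedly many definable families of functions $f_a:\mathbb R^{k-1}\to\mathbb R$. It suffices to show, for one such family and any $\eta>0$, that the open $\eta$-neighborhoods $Y_a$ of the graphs are negligible. For $k=1$, this follows from Lemma B.1.

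Let $k\ge2$. Fix $M$ and set $K=M\beta+\eta$. Partition the unit sphere into finitely many definable parts of diameter at most $1/(2K)$. Color $u\in\mathbb R^{k-1}$ by the part containing the upward unit normal to the graph of $f_a$ at $u$. Use an extra color where $f_a$ is not differentiable.

Call $n$ *exceptional* if this color is not constant on the cube of radius $K$ around the projection of $z_n$. By induction, the supremum over $a$ of the number of exceptional $n<N$ has expectation $o(N)$.

Suppose $n$ is not exceptional. The extra color has empty interior, so $f_a$ is differentiable throughout the cube. All its normals there are within $1/(2K)$ of one unit vector $\lambda$. For each $t\in(n,n+M]$ with $z_t\in Y_a$, choose a graph point $p_t$ within $\eta$ of $z_t$. These points are within $K$ of $z_n$. By the mean value theorem, each chord $p_t-p_{t'}$ is orthogonal to the normal at some point of the cube. Hence $|\lambda\cdot(p_t-p_{t'})|\le1$, and all these $z_t$ lie in one slab of half-width $\eta+1$.

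Let $K_M^*=\sup_\lambda K_M(\lambda,\eta+1)$. Inequality (2) now gives

$$\limsup_N\frac1N\,\mathbb E\sup_a\#\{1\le t\le N:z_t\in Y_a\}\le\frac{\mathbb EK_M^*}{M}.$$

The right side tends to zero with $M$ by Lemma B.1. ∎

### B.2 Freezing the free directions

We use the following result of Hrushovski et al. (2013, Lemma 2.3 and Section 6).

**Fact B.3.** *Work in an o-minimal expansion of the real field. Let $\nu$ be a Borel probability measure on $\mathbb R^D$, let $(X_c)$ be a definable family of subsets of $\mathbb R^D$, and let $\varepsilon>0$. The parameter space has a finite definable partition $(B_j)$, with definable sets $X_j^-\subseteq X_j^+$, such that $\nu(X_j^+\setminus X_j^-)<\varepsilon$ and $X_j^-\subseteq X_c\subseteq X_j^+$ for all $c\in B_j$.*

*Proof of Theorem 3.1.* Put $Z=C^\perp$. Each row of $\Pi$ vanishes on $Z$, so it lies in $C$. This gives a stationary $h_n$ with $h_n-h_{n-1}=\Pi g_n$.

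The walk $z_n=(I-\Pi)(g_1+\dots+g_n)$ lies in $Z$. It is free as a walk in $Z$. Indeed, if $\lambda\in Z$ violated freeness, then $\lambda\cdot g_n=\lambda\cdot(z_n-z_{n-1})+\lambda\cdot(h_n-h_{n-1})$ would show $\lambda\in C\cap Z=\{0\}$.

Fix $\varepsilon>0$, and let $\nu$ be the law of $h_0$. Apply Fact B.3 to the families $X_c=\{y:R(c+y)=r\}$, one for each value $r$ of $R$, and take a common refinement. We obtain a finite definable partition $(B_j)$ of $\mathbb R^D$, points $b_j\in B_j$, and Borel sets $U_j$ with $\nu(U_j)\le\varepsilon$, such that

$$R(c+y)=R(b_j+y)\qquad\text{for all }c\in B_j,\ y\notin U_j.\tag{3}$$

Let $E_M(n)$ be the event that, for some $j$, every $t\in(n,n+M]$ satisfies $r_t=R(b_j+h_t)$ or $h_t\in U_j$. We claim that it has probability one.

Almost surely, the block at times $0,\dots,N+M$ occurs in the actual run. So there is $s\in\mathbb R^D$ with $r_t=R(s+g_1+\dots+g_t)$ throughout the block. With $a=s-h_0$, this reads

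$$r_t=R(a+z_t+h_t).$$

Color $z\in Z$ by the index $j$ for which $a+z\in B_j$. If $z_{n+1},\dots,z_{n+M}$ have the same color, (3) gives $E_M(n)$. Lemma B.2 bounds the number of other times $n\le N$ by a quantity that does not depend on $a$ and has expectation $o(N)$. By stationarity, $N\Pr(\text{not }E_M(0))=o(N)$, which proves the claim.

There are finitely many indices, so almost surely one index $j$ works for all $t>0$. Some fixed $j$ therefore does so with positive probability. For that $j$, the ergodic theorem shows that the event "$r_0\ne R(b_j+h_0)$ and $h_0\notin U_j$" has probability zero. Thus $\Pr(r_0\ne R(b_j+h_0))\le\varepsilon$.

Let $c_k$ be this constant for $\varepsilon=2^{-k}$. The Borel–Cantelli lemma and stationarity finish the proof. ∎

## C Proofs of Theorem 3.2 and Proposition 4.1

Typical strings exist for every recurrent task. Cover the transitions by closed walks $w_1,w_2,\dots$ and send flow $2^{-i}/|w_i|$ around $w_i$. Normalizing this finite circulation gives a stationary Markov chain that uses every transition.

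*Proof of Theorem 3.2.*

**Choosing a regime.** Record the state $q_n$ along with $(x_n,r_n)$. The state frequencies converge to a probability distribution, so every subsequence of the block frequencies has a further subsequence converging to a stationary law. Decompose any such law into ergodic components. The proof of Theorem 3.1 applies to these components unchanged.

The Markov law of $(q_n,x_n)$ is ergodic, so almost every component has it as a marginal. By length generalization, in almost every component $r_0$ almost surely gives the correct predictions for $q_0$. Fix such a component, and take $\Pi$, $h_n$ and $c_k$ from Theorem 3.1.

**The counts are functions of the state.** We show by induction on the coordinate $j$ that $(h_n)_j=\varphi_j(q_n)$ almost surely, for some function $\varphi_j$.

Let $j$ belong to layer $\ell$. The queries, keys and values of layers up to $\ell$ in $r_{n-1}=\lim_kR(c_k+h_{n-1})$ depend only on coordinates from layers below $\ell$. By induction, they are functions of $q_{n-1}$. Since $\Pi$ is triangular, $(\Pi g_n)_j=\gamma(q_{n-1},x_n)$ for a fixed function $\gamma$ on transitions.

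Condition on $q_0=\iota$, and let $\tau_i$ be the $i$-th return time to $\iota$. Then $(h_{\tau_i}-h_0)_j$ is a sum of $i$ independent, identically distributed excursion totals of $\gamma$. The first-return map preserves the conditioned law, so $h_{\tau_i}$ has the same law as $h_0$. These sums are therefore tight.

Let $\chi$ be the characteristic function of one total. Tightness gives $|\chi(t)^i-1|\le1/2$ for all $i$ and all sufficiently small $t$. Hence $\chi=1$ near zero, and the total is zero almost surely. Every excursion has positive probability, so $\gamma$ sums to zero around every closed walk at $\iota$.

By strong connectivity, there is $\varphi_j$ with $\gamma(q,\sigma)=\varphi_j(q')-\varphi_j(q)$ on each transition. The difference $(h_n)_j-\varphi_j(q_n)$ is shift-invariant, hence constant. Adding this constant to $\varphi_j$ completes the induction.

**Parts (a) and (b).** Shift $\varphi$ and $h$ by a constant, and the $c_k$ by its negative, so that $\varphi(\iota)=0$. Every state has positive probability. Thus $R(c_k+\varphi(q))$ is eventually a fixed response $\rho(q)$, we have $r_n=\rho(q_n)$ almost surely, and $\rho(q)$ gives the correct predictions for $q$. Every transition $q\xrightarrow{\sigma}q'$ also has positive probability, so

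$$\varphi(q')-\varphi(q)=\Pi\,g\big(\rho(q)(\sigma)\big).\tag{4}$$

Given a readable string, take $k$ so large that $R(c_k+\varphi(q))=\rho(q)$ at each state it visits. By (4) and induction on positions, $T[\Pi,c_k]$ has projected sum $\varphi(q)$ and response $\rho(q)$ at each of those states. So these ablations form a pruning satisfying (a) and (b). If $Q$ is finite, one $k$ serves for all strings.

**Part (c).** This uses only (b). Let $\psi_1,\dots,\psi_m$ be, in order, the coordinates of $\varphi$ that are not functions of the earlier coordinates. Each coordinate is then a function of the selected coordinates that do not come after it.

By triangularity and the layer structure of $R$, the step of $\psi_i$ is determined by the token and by earlier coordinates at the preceding state. So the $\psi_i$ form a counter sequence, and $m\le\mathrm{rk}(\mathcal A)$.

Let `inc_i` be the step of $\psi_i$, with value zero at BOS. At position $n$ we have `hist[BOS]` $=1/(n+1)$, so

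$$\psi_i(q_{n-1})=\texttt{avg\_i}/\texttt{hist[BOS]}-\texttt{inc\_i}.$$

Each `inc_i` is therefore an elementwise function of the variables before it. The token and all the counters determine the activations, which we place in `out`.

**Part (d).** Call a block of $M$ consecutive triples $(q_t,x_t,r_t)$ *explained* if $r_t=\rho(q_t)$ throughout, for the response table $\rho$ of some pruning satisfying (a)–(c). We have shown that almost every component of every limit law gives explained blocks probability one. Their frequency in the run therefore tends to one. By (1), an explained block starting at $n$ gives the required activations at $n+1,\dots,n+M$. ∎

*Proof of Proposition 4.1.*

(i) Each counter strictly refines the partition of $Q$ given by the earlier ones, so there are at most $|Q|-1$.

For tightness, take states $1,\dots,n$ with $\iota=1$, and a query token whose target is the state. For $i<n$, let $a_i$ move from $i$ to $i+1$ and let $b_i$ move back. For $2\le i<n$, let $a_i$ also loop at $i-1$.

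The indicator $[q>1]$ equals $\#a_1-\#b_1$. For $i\ge2$, the indicator $[q>i]$ is the number of $a_i$ read while $q>i-1$, minus $\#b_i$. So the task has a C-RASP program, and hence a transformer with rounded activations (Yang et al., 2025; Huang et al., 2026).

For any counter sequence, $\psi_1,\dots,\psi_t$ are constant on $\{t+1,\dots,n\}$. Indeed, suppose the earlier counters are constant on $\{t,\dots,n\}$. For $t<i<n$, the letter $a_i$ then changes $\psi_t$ by the same amount at $i$ as on its loop at $i-1$, namely zero. Distinguishing states $n-1$ and $n$ therefore takes $n-1$ counters.

(ii) For Binary Majority and Dyck-1, the first counter changes by a fixed amount on each of the two letters. A closed walk $ab$ shows that these amounts are opposite. The counter is not constant, so it determines the state.

For Most Frequent, $Q\cong\mathbb Z^{k-1}$. Suppose the level sets of $(\psi_1,\dots,\psi_{i-1})$ are the cosets of a subgroup $H$, as holds for $i=1$ with $H=Q$. For $\eta\in H$, the difference $\psi_i(q+\eta)-\psi_i(q)$ is unchanged along transitions, so it does not depend on $q$. It defines a homomorphism $H\to\mathbb R$, which is nonzero by condition 2. The new level sets are the cosets of its kernel, which has smaller rank. This can happen at most $k-1$ times.

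(iii) Let the variables `inc_i` be the summands of the C-RASP counts, in program order. The counts before the current position determine the preceding state, so by (b) one elementwise operation gives all activations. For the last claim, two strings with equal counts receive equal predictions on all continuations. In a minimal task with total transitions and targets, they lead to the same state. ∎

## D Proof of Theorem 4.2

**Cycles.** Let $E$ be the set of transitions. For each state $q$, fix a path $w_q$ from $\iota$ to $q$ and a path $v_q$ back, both of length less than $|Q|$ and both empty for $q=\iota$. List the loops $w_qv_q$, and the loops $w_q\,e\,v_{q'}$ for $e:q\to q'$, as $u_1,\dots,u_k$.

Extend any $G:E\to\mathbb R^D$ additively to paths. If $w$ leads from $\iota$ to $q$, telescoping gives

$$G(w)-G(w_q)=\sum_{(e:p\to p')\text{ in }w}\big(G(w_p\,e\,v_{p'})-G(w_{p'}v_{p'})\big).\tag{5}$$

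This is a combination of the $G(u_j)$ with coefficients of absolute value at most $|w|$.

**Averaging.** Suppose $y-y'=\sum_jt_jG(u_j)$ with real $|t_j|\le m$. Draw $n_1,\dots,n_k$ independently and uniformly from $\{0,\dots,M-1\}$, and put $\zeta=\sum_jn_jG(u_j)$. Then

$$\Pr\big(R(y+\zeta)\ne R(y'+\zeta)\big)\le kV(m+1)/M.\tag{6}$$

To see this, move from $y'$ to $y$ one direction at a time. In direction $j$, condition on the other $n_i$. Each of the at most $V$ discontinuities on the line lies in the traversed segment for at most $m+1$ values of $n_j$.

**Induction on layers.** Call a loop $p$ at $\iota$ *$(\ell,m)$-good* if there is a table $G$ with the following property. On every readable $pw$ with $|w|\le m$, a position of $w$ that takes transition $e$ has summand $G(e)$ in layers up to $\ell$. Set the other coordinates of $G$ to zero. The empty loop is $(1,m)$-good for every $m$.

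Given $m$, put

$$M=kV(m+1)^{|E|+1}+1,\qquad m'=2k|Q|M+m.$$

Suppose $p$ is $(\ell,m')$-good with $\ell<L$, and let $p'=pu_1^{n_1}\cdots u_k^{n_k}$. Write $s(p)$ for the sums after $p$. For $|w|\le m$, the sums after $p'w$ equal $s(p)+\zeta+G(w)$ in layers up to $\ell$.

A path's transition counts determine its endpoint $q$, so there are at most $(m+1)^{|E|}$ pairs $(G(w),G(w_q))$. By (5), (6) and a union bound, some choice of the $n_j$ gives

$$R\big(s(p)+\zeta+G(w)\big)=R\big(s(p)+\zeta+G(w_q)\big)$$

for all these pairs. The next summand in layers up to $\ell+1$ then depends only on $q$ and the next token. So $p'$ is $(\ell+1,m)$-good.

**The ablation.** After $L-1$ rounds, we have a table $G$ for all layers. Let $Z$ be the span of the $G(u_j)$, let $\Pi=\Pi_Z$, and put $\varphi(q)=\Pi G(w_q)$. By (5), $\varphi(q')-\varphi(q)=\Pi G(e)$ for each $e:q\to q'$.

The vector $G(w_q)-\varphi(q)$ is the element of $Z$ that agrees with $G(w_q)$ at the pivots. Express it in a basis chosen among the $G(u_j)$. Since the summands are one-hot codes, this is an invertible integer system of size at most $k$ with entries at most $2|Q|$. By Cramer's rule, the coefficients are bounded by some integer $m_0\ge|Q|$ that depends only on the task.

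Run one more round with $m=m_0$ and the pairs $(G(w_q),\varphi(q))$. It yields a loop $p'$ and a constant $c=s(p')$ with

$$R(c+\varphi(q))=R(c+G(w_q))=R(s(p'w_q))\qquad\text{for all }q.$$

By goodness, this response produces summand $G(e)$ on every transition $e$ from $q$. Induction on positions shows that $T[\Pi,c]$ satisfies (b), and hence (c). It satisfies (a) if $T$ is right after each $p'w_q$.

The required horizons come from applying $m\mapsto m'$ to $m_0$ at most $L$ times. Thus all the strings $p'w_q$ have length at most $V^\kappa$, where $\kappa$ depends only on the task and $L$.

**The bound on $V$.** Fix a token and a line. On an interval where the rounded head outputs of lower layers are constant, each head-output coordinate is a ratio of two affine functions. It is monotone on each side of its pole, so its rounding has at most $2K-1$ discontinuities. One layer therefore cuts an interval into at most $4WK$ intervals or points. Repeating over layers and summing over tokens gives the bound. ∎

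## E Proof of Theorem 4.3

Let $u$ be a nonempty loop at $\iota$. Prefix the input $w=x_1x_2\dots$ by $\mathrm{BOS}\,u^k$, which has length $n$ and does not change the targets. Attention forms convex combinations and the other maps are continuous, so all activations lie in a compact set independent of the input.

For each head, define

$$F(\mathbf q)=\frac1n\sum_{j\text{ in the prefix}}e^{\mathbf q^\top\mathbf k_j}(\mathbf v_j,1).$$

On bounded sets, $F$ and its first two derivatives are bounded uniformly in $k$, and its last coordinate is bounded away from zero. At position $i$ of $w$, the head's numerator and denominator, divided by $n$, are

$$F(\mathbf q_i)+\frac1n\sum_{j\le i}e^{\mathbf q_i^\top\mathbf k_j}(\mathbf v_j,1),\tag{7}$$

where $j$ ranges over positions of $w$.

Let $\mathbf y^\circ(\sigma)$ be the value of an intermediate vector on token $\sigma$ when the second term of (7) is omitted in every head. We claim that, for fixed $w$, every intermediate vector satisfies

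$$\mathbf y_i=\mathbf y^\circ(x_i)+\frac1n\sum_{j\le i}J_k(x_i,x_j)+O(n^{-2}),\tag{8}$$

with a table $J_k$ that is independent of $w$ and bounded uniformly in $k$.

For embeddings, take $J_k=0$. Taylor expansion shows that sums and $C^2$ position-wise maps preserve (8). In (7), expand $F$ around the baseline query. In the second term, replace queries, keys and values by their baselines, which costs $O(n^{-2})$. Expanding the ratio gives (8) for the head output.

Apply (8) to the logits, and set $B_k(\sigma)=n\big(\mathbf y^\circ(\sigma)-\max_o\mathbf y^\circ(\sigma)_o\big)$. Along a subsequence independent of $w$, the tables $J_k$ converge to $J$, and the $B_k$ converge entrywise in $[-\infty,0]$ to $B$. Each $B(\sigma)$ has a zero entry.

Let $o$ be the target at position $i$, and let $o'$ be any other output. The margin assumption and (8) give

$$B_k(x_i)_o-B_k(x_i)_{o'}+\sum_{j\le i}\big(J_k(x_i,x_j)_o-J_k(x_i,x_j)_{o'}\big)\ge\frac{\gamma n}{n+i}-O(1/n).$$

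Comparison with a zero entry of $B(x_i)$ shows that $B(x_i)_o$ is finite. In the limit, the target therefore leads every other output by at least $\gamma$. ∎
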